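# Kernel SVMs of Norm B Need Only Θ(B) Hyperplanes per Test Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

Trees of linear classifiers are a popular substitute for kernel support vector machines (SVMs), because a test sample meets only the hyperplanes on one path. We determine how long that path has to be. For a decision function of norm $B$, the known dimension-free guarantees spend order $B^2$ inner products per sample. We show that the correct order is $B$. For every mixture of Gaussian kernels and every distribution of unit-norm data, a hyperplane tree of depth $M$ with linear leaves approximates the decision function with root mean square error $CB/M$. The constant $C$ is independent of the kernel, its bandwidth and the dimension. For unnormalized data, the tree needs only $\|x\|$ in addition. We also show that $M$ fixed linear projections give error $CB\ln M/M$, a nearly quadratic improvement on random projection. Finally, in high dimension, no algorithm using $o(B)$ adaptively chosen inner products can be guaranteed a constant advantage over a coin flip.

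## 1 Introduction

A kernel SVM labels a sample $x\in\mathbb R^d$ by the sign of $f(x)+b$, and computing $f(x)$ takes one inner product with $x$ for each support vector (SV). The natural measure of the complexity of $f$ is its norm $B$ in the reproducing kernel Hilbert space (RKHS), which is the reciprocal of the margin. Earlier ways of reducing the number of inner products fall into two groups.

The first group shortens the expansion of $f$. Cotter *et al.* [2013] show that $O(B^2)$ SVs suffice for classification, and that this is optimal for SV expansions. Random features [Rahimi and Recht, 2007] and random projections [Balcan *et al.*, 2006] lead to the same order, because their error with $M$ terms is of order $B/\sqrt M$. Faster rates are known under assumptions on the spectrum of the kernel [Bach, 2017]. Structured transforms compute random features quickly but do not reduce their number [Mahabadi *et al.*, 2026]. Discrepancy methods reach the rate $1/M$ for kernel density estimates, with factors depending on $d$ [Phillips and Tai, 2020; Charikar *et al.*, 2024]. Their worst-case additive error scales with the sum of the absolute coefficients, which for a hard-margin SVM is again $B^2$.

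The second group divides the input space and uses a linear model in each part. Qi *et al.* [2011] obtain the parts by hashing, and Jose *et al.* [2013] learn a tree. Wang *et al.* [2015] propose hierarchical mixing linear SVMs (HMLSVMs) and measure their cost by the number of hyperplanes that a test sample meets. In their experiments, about two to ten hyperplanes come close to kernel machines with up to thousands of SVs. Their analysis bounds the generalization error for a given partition, and does not say how deep a tree must be to match a kernel SVM. The closest guarantee on depth is that of Cattaneo *et al.* [2024], who obtain root mean square error of order $1/\sqrt M$ at depth $M$ for sums of ridge functions. To our knowledge, no method in either group was known to use $o(B^2)$ inner products for all dimensions and distributions.

This paper settles the question for radial kernels.

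- Firstly, we construct a tree of depth $M$ with error $CB/M$, where $C$ is an absolute constant (Theorem 1). Thus $O(B)$ hyperplanes per sample suffice for classification, and depth $\sqrt n$ retains the usual margin bound of a kernel SVM trained on $n$ samples.
- Secondly, we show that $f$ is within $CB\ln M/M$ of a function of $\|x\|$ and $M$ fixed linear projections of $x$ (Theorem 2). A kernel classifier therefore depends essentially on $O(B\ln B)$ directions.
- Thirdly, we prove that $\Omega(\min\{B,d\})$ inner products are necessary for every non-constant radial kernel (Theorem 3). This holds on average over samples and covers both groups of methods.

Several ingredients come from earlier work. The neighbor search follows Kleinberg [1997], with a tournament argument as in [Ajtai *et al.*, 2016]. Splitting a radial kernel into scales and discarding the fine ones appears in [Charikar *et al.*, 2024]. The signed average of Gaussian vectors is standard in one-bit sensing [Plan and Vershynin, 2013]. Our leaves combine unbiased estimation in Gaussian noise (see [Ibragimov *et al.*, 1986]) with a one-step correction [Bickel, 1975]. Theorem 2 uses the energy increment of Frieze and Kannan [1999] and the deflate-then-sample principle of Hutch++ [Meyer *et al.*, 2021].

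Section 2 describes the classifier. Section 3 proves the error bounds, Section 4 proves the lower bounds, and Section 5 concludes.

## 2 Description of the Classifier

The following symbols are used throughout.

- $K$: a *radial kernel*, by which we mean
$$K(x,z)=\int_{[0,\infty)}k_s(x,z)\,d\nu(s),\qquad k_s(x,z)=e^{-s\|x-z\|^2/2},\tag{1}$$
for a probability measure $\nu$. These are exactly the continuous functions of $\|x-z\|$ with $K(x,x)=1$ that are positive definite in every dimension [Schoenberg, 1938]. They include the Gaussian, Laplace, Matérn and rational quadratic kernels.
- $\mathcal H,\mathcal H_s$: the RKHSs of $K$ and $k_s$. A function of norm one in either space is bounded by one. In $\mathcal H_s$ it is also $\sqrt s$-Lipschitz, since $2-2k_s(x,z)\le s\|x-z\|^2$.
- $f=\sum_{i=1}^N\alpha_iK(\cdot,z_i)$: the decision function, with norm $B$.
- $f_s=\sum_i\alpha_ik_s(\cdot,z_i)$: its component at scale $s$, with norm $B_s$ in $\mathcal H_s$. We have $f=\int f_s\,d\nu$ and $\int B_s^2\,d\nu=B^2$, hence $\int B_s\,d\nu\le B$.
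- $D$: an arbitrary distribution of $x$ on $\mathbb R^d$.
- $m$: an integer exceeding a sufficiently large absolute constant $m_0$. We put $\Lambda=400\ln m$ and $\mu=\sqrt{2m/\pi}$.
- $C$: an absolute constant, which may change between occurrences.
- $\operatorname{rms}(X)=(\mathbb EX^2)^{1/2}$.

A *tree* has a test $a\|x\|^2+\langle w,x\rangle+b\ge0$ at each internal node and an affine function at each leaf. For unit-norm data, every test is a hyperplane test. For other data, $\|x\|^2$ is computed once and each test then costs one inner product.

### 2.1 Construction Stage

**Random choices.** Draw the following independently:

- $m^2$ unlabeled *landmarks* from $D$;
- $q$ standard Gaussian *search directions*, where $q$ is the least odd integer above $108\ln m$;
- $m$ standard Gaussian *sketch directions* $g_1,\dots,g_m$.

**Scales.** Let $s_0=0$, $s_{m^2}=\infty$, and $s_j=\inf\{s\ge0:\nu([0,s])\ge j/m^2\}$ for $0<j<m^2$. Each open interval $(s_j,s_{j+1})$ has $\nu$-measure at most $m^{-2}$.

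**Leaf functions.** A leaf will know a landmark $c$, an estimate $\hat\rho>0$ of $\|x-c\|$, and a vector $u$. With $\sigma=\hat\rho/\mu$, the point $c+\sigma u$ serves as a noisy copy of $x$. For each scale $s$, put $a_i=s\sigma(z_i-c)$ and
$$\omega_i=\alpha_i\exp\Big\{-\tfrac s2\big(\hat\rho^2+\|z_i-c\|^2\big)+\langle a_i,u\rangle-\tfrac12\|a_i\|^2\Big\}.\tag{2}$$
Define
$$h^0_s=\sum_i\omega_i,\qquad h_s(x)=\sum_i\omega_i\Big(1+\|a_i\|^2-\langle a_i,u\rangle+s\langle z_i-c,\,x-c\rangle\Big).\tag{3}$$
The constant $h_s^0$ estimates $f_s(x)$ with an error of first order in the noise. The affine function $h_s$ cancels the first-order term, which improves the rate from $1/\sqrt m$ to $1/m$.

### 2.2 Classification Stage

**Algorithm 1: The path of a sample $x$**

1. For each pair of landmarks, each search direction $g'$ votes for the member $c'$ with the smaller $|\langle g',x-c'\rangle|$, and the majority wins the pair. Let $c$ be the landmark with the most wins. All ties are broken by index. Write $\rho=\|x-c\|$.
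2. Find the largest $j<m^2$ with $s_j\rho^2\le\Lambda$, and let $S=s_j$.
3. Find $J=\lceil m^3S\rho^2\rceil$. If $J\le m$, output $h(x)=\int_{[0,S]}f_s(c)\,d\nu(s)$ and stop. Otherwise let $\hat\rho^2=J/(m^3S)$.
4. Let $u=m^{-1/2}\sum_{l=1}^m\operatorname{sign}\langle g_l,x-c\rangle\,g_l$.
5. Output $h(x)=\int_{[0,S]}h_s(x)\,d\nu(s)$.

The predicted label is the sign of $h(x)+b$, which costs one more hyperplane.

**Remark 1.** *An HMLSVMs node combines a new linear function with its parent's classifier, by a minimum on the positive branch and a maximum on the negative branch. On samples reaching the node, the result has the sign of the new function. For unit-norm data, our classifier therefore has the HMLSVMs form, although it is not trained by the procedure of Wang et al.*

### 2.3 Computational Complexity

The votes of a direction $g'$ depend only on the position of $\langle g',x\rangle$ among the projected midpoints of the pairs of landmarks. A binary search finds this position with $O(\ln m)$ hyperplane tests, so Step 1 takes $O(\ln^2m)$ tests. Steps 2 and 3 are binary searches with $O(\ln m)$ comparisons of $\|x-c\|^2$ against a constant. Step 4 takes $m$ tests. The outcomes determine $c,S,\hat\rho$ and $u$. Hence $h$ is a tree of depth $m+O(\ln^2m)\le2m$.

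A stored tree classifies in $O(md)$ operations but can have exponentially many nodes. For a Gaussian kernel, any node can instead be generated from its path in polynomial time. Section 3.4 gives a variant of polynomial size in which only $O(m)$ inner products involve the dimension.

## 3 Error Bounds for the Classifier

We use three known facts. Here $g$ denotes a standard Gaussian vector.

**(F1)** [Janson, 1997] Define polynomials $W_j$ by $e^{\lambda\langle a,\zeta\rangle-\lambda^2\|a\|^2/2}=\sum_{j\ge0}\lambda^jW_j(a;\zeta)$. Then $\mathbb E\,W_j(a;g)W_j(a';g)=\langle a,a'\rangle^j/j!$. For fixed $j$, every linear combination $X$ of the variables $W_j(a;g)$ satisfies $(\mathbb EX^4)^{1/4}\le3^{j/2}\operatorname{rms}(X)$.

**(F2)** Marginals of log-concave functions are log-concave [Prékopa, 1973]. A log-concave density on $\mathbb R$ with variance $v$ is at most $v^{-1/2}$ [Lovász and Vempala, 2007].

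**(F3)** [Wainwright, 2019] For $0<z<1$, $\Pr(|\chi^2_k/k-1|\ge z)\le2e^{-kz^2/8}$.

### 3.1 Local Energy

With a narrow bandwidth, a sample may be many bandwidths away from every landmark. We show that, on average, $f_s$ and its derivatives are small at such samples. This is why the final constant does not depend on the kernel.

Let $\mathcal F$ be the RKHS of the kernel $e^{\langle v,v'\rangle}$, with feature vectors $\psi(v)$. For $0\le\lambda<1$ and $w\in\mathbb R^d$, define the linear map $U_{\lambda,w}\psi(v)=e^{\langle w,v\rangle}\psi(\lambda v)$. Then
$$\|U_{\lambda,w}\|\le\exp\frac{\|w\|^2}{2(1-\lambda^2)}.\tag{4}$$
Indeed, $\psi(v)\mapsto\psi(\lambda v)\otimes\psi(\sqrt{1-\lambda^2}\,v)$ preserves inner products. Pairing the second factor with $\psi(w/\sqrt{1-\lambda^2})$ gives $U_{\lambda,w}$, and the norm of that vector is the right side of (4).

Define the linear map $A_x:\mathcal H_s\to\mathcal F$ and the *local energy* of $f_s$ by
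$$A_xk_s(\cdot,z)=k_s(x,z)\,\psi\big(\tfrac12\sqrt s\,(z-x)\big),\qquad \mathcal E_s(x)=\|A_xf_s\|^2 .$$

**Lemma 1.** *(a) $A_x$ is a well-defined contraction, and $f_s(x)^2\le\mathcal E_s(x)\le B_s^2$.*

*(b) Let $c\in\mathbb R^d$, $t=s\|x-c\|^2$ and $T_j=\sum_i\alpha_ik_s(x,z_i)\big(\sqrt s(z_i-c)\big)^{\otimes j}$. In the Euclidean norm on tensors,*
$$\|T_j\|^2/j!\le2\,\big(8(1+t)\big)^j\,\mathcal E_s(x).$$

*(c) If $x_1,\dots,x_p$ satisfy $s\|x_i-x_l\|^2\ge z$ for all $i\ne l$, then $\sum_i\mathcal E_s(x_i)\le(1+pe^{-z/6})B_s^2$.*

*Proof.* The case $s=0$ is immediate. Otherwise we rescale so that $s=1$. Put $v_i=z_i-x$ and $\beta_i=\alpha_ie^{-\|v_i\|^2/2}$.

(a) Expanding the square gives $\|\sum_i\beta_i\psi(v_i)\|^2=B_s^2$. Since $A_xf_s=U_{1/2,0}\sum_i\beta_i\psi(v_i)$, (4) shows that $A_x$ is a contraction. Also $f_s(x)=\langle A_xf_s,\psi(0)\rangle$ and $\|\psi(0)\|=1$.

(b) Let $v=x-c$ and $\theta=1/(8(1+t))$. Expanding the squares and applying (4),
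$$\sum_j\frac{\theta^j\|T_j\|^2}{j!}=\Big\|\sum_i\beta_i\psi\big(\sqrt\theta(v_i+v)\big)\Big\|^2=e^{\theta t}\big\|U_{2\sqrt\theta,\,2\theta v}A_xf_s\big\|^2\le e^{\theta t+\frac{4\theta^2t}{1-4\theta}}\mathcal E_s(x).$$
The exponent is at most $2\theta t\le1/4$, and every term on the left is nonnegative.

(c) By the reproducing property, $A_x^*\psi(w)$ is the function
$$z\mapsto e^{-\|z-x\|^2/2+\langle w,z-x\rangle/2}=e^{\|w\|^2/8}k_1(z,x+w/2).$$
For two points $x,x'$ with $v=x-x'$, it follows that
$$\begin{aligned}\langle A_x^*\psi(w),A_{x'}^*\psi(w')\rangle&=\exp\Big\{-\tfrac12\|v\|^2-\tfrac12\langle v,w\rangle+\tfrac12\langle v,w'\rangle+\tfrac14\langle w,w'\rangle\Big\}\\&=e^{-\|v\|^2/2}\big\langle U_{1/2,-v/2}\psi(w),\,U_{1/2,v/2}\psi(w')\big\rangle .\end{aligned}$$
By (4), each of the last two operators has norm at most $e^{\|v\|^2/6}$. Hence $\|A_xA_{x'}^*\|\le e^{-\|v\|^2/6}$.

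Let $A=(A_{x_1},\dots,A_{x_p})$ be the stacked map into $\mathcal F^p$. The diagonal blocks of $AA^*$ have norm at most one, and the other blocks have norm at most $e^{-z/6}$. Thus $\|A\|^2=\|AA^*\|\le1+pe^{-z/6}$. □

**Lemma 2.** *Let $x\sim D$, let $c$ be chosen by Step 1, and put $t=s\rho^2$. For every fixed $s$ and every $z>0$,*
$$\mathbb E\big[\mathcal E_s(x)\mathbf 1\{t\ge z\}\big]\le(2m^{-2}+e^{-z/96})B_s^2.\tag{5}$$
*Consequently,*
$$\mathbb E\big[f_s(x)^2\mathbf 1\{t\ge\Lambda/2\}\big]\le\frac{3B_s^2}{m^2},\qquad\mathbb E\big[(1+t)^4\mathcal E_s(x)\mathbf 1\{t\le2\Lambda\}\big]\le CB_s^2.\tag{6}$$

*Proof.* First fix $x$ and the landmarks. Let $v,v'$ be the differences between $x$ and two landmarks, with $\|v'\|>2\|v\|$. A vote for the farther landmark requires $\langle g',v'-v\rangle\langle g',v'+v\rangle\le0$. The probability of this is the angle between $v'-v$ and $v'+v$, divided by $\pi$. The cosine of that angle is at least
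$$\frac{\|v'\|^2-\|v\|^2}{\|v'\|^2+\|v\|^2}\ge\frac35,$$
so the probability is below $1/3$.

By Hoeffding's inequality, except with probability $m^4e^{-q/18}\le m^{-2}$, the winner of every pair is at most twice as far from $x$ as the loser. A landmark with the most wins reaches any other landmark through at most two wins, since otherwise the other would have more wins. Outside the exceptional event, $\rho$ is therefore at most four times the distance to the nearest landmark.

Now regard $x$ and the landmarks as $m^2+1$ independent samples from $D$. Call a sample *isolated* if $s$ times its squared distance to each other sample is at least $z/16$. By Lemma 1(c), the isolated samples have total energy at most $(1+(m^2+1)e^{-z/96})B_s^2$. By exchangeability,
$$\mathbb E\big[\mathcal E_s(x)\mathbf 1\{x\text{ is isolated}\}\big]\le(m^{-2}+e^{-z/96})B_s^2 .$$
If $t\ge z$, then $x$ is isolated or the exceptional event has occurred. Since $\mathcal E_s\le B_s^2$, this proves (5).

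The first bound in (6) follows by taking $z=\Lambda/2$. The second expectation in (6) is at most
$$B_s^2+B_s^2\int_0^{2\Lambda}4(1+z)^3(2m^{-2}+e^{-z/96})\,dz\le CB_s^2.\qquad\square$$

### 3.2 Error at a Leaf

In this subsection, $x\ne c$ and $\hat\rho$ are fixed, and only the sketch directions are random. Put
$$\delta=|\hat\rho^2/\rho^2-1|,\qquad\zeta=u-(x-c)/\sigma,\qquad\eta_s=e^{-s(\hat\rho^2-\rho^2)/2}.$$
The next lemma allows us to treat the noise $\zeta$ as Gaussian.

**Lemma 3.** *If $\delta\le1/2$, every measurable $X:\mathbb R^d\to\mathbb R$ satisfies*
$$\operatorname{rms}(X(\zeta))\le Ce^{m\delta^2/2}\big(\mathbb EX(g)^4\big)^{1/4}.$$

*Proof.* Let $\mathbf e=(x-c)/\rho$. Then $u=Y\mathbf e+g_\perp$, where $Y=m^{-1/2}\sum_l|\langle g_l,\mathbf e\rangle|$ and $g_\perp$ is an independent standard Gaussian vector in $\mathbf e^\perp$. The variable $Y$ has mean $\mu$ and variance $1-2/\pi$.

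The density $p$ of $Y$ is a one-dimensional marginal of the standard Gaussian density conditioned on an orthant. By (F2), $p(y)e^{y^2/2}$ is log-concave and $p\le2$. If $y_0$ maximizes $p$, it follows that
$$p(y)\le2e^{-(y-y_0)^2/2},\qquad|\mu-y_0|\le\int|y-y_0|\,p(y)\,dy\le4 .$$

Let $\gamma=y_0-\rho/\sigma$. Since $|\rho/\sigma-\mu|=\mu|\rho/\hat\rho-1|\le\sqrt m\,\delta$, we have $\gamma^2\le32+2m\delta^2$. The density of $\zeta$ relative to the standard Gaussian law, at a point $g$, is at most $2\sqrt{2\pi}\,e^{\gamma\langle g,\mathbf e\rangle-\gamma^2/2}$. Its Gaussian root mean square is at most $2\sqrt{2\pi}\,e^{\gamma^2/2}\le Ce^{m\delta^2}$. The Cauchy–Schwarz inequality now gives $\mathbb EX(\zeta)^2\le Ce^{m\delta^2}(\mathbb EX(g)^4)^{1/2}$. □

**Lemma 4.** *Suppose $t=s\rho^2\le2\Lambda$ and $\delta\le1/\Lambda$. Then $\eta_s\le3$, $|\eta_s-1|\le\delta t$, and*
$$\begin{aligned}h_s(x)&=\eta_sf_s(x)+R_s,\\ h_s^0&=\eta_sf_s(x)+\eta_s\sigma\big\langle\zeta,\ \nabla f_s(x)+sf_s(x)(x-c)\big\rangle+R^0_s,\end{aligned}\tag{7}$$
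*where*
$$\operatorname{rms}(R_s),\ \operatorname{rms}(R_s^0)\le Ce^{m\delta^2/2}\,\frac{(1+t)^2}{m}\sqrt{\mathcal E_s(x)}.\tag{8}$$

*Proof.* The claims on $\eta_s$ follow from $|\ln\eta_s|=\delta t/2\le1$. Substituting $\langle a_i,u\rangle=\langle a_i,\zeta\rangle+s\langle z_i-c,x-c\rangle$ into (2) and (3) gives
$$\omega_i=\eta_s\alpha_ik_s(x,z_i)\,e^{\langle a_i,\zeta\rangle-\|a_i\|^2/2},\qquad h_s(x)=\sum_i\omega_i\big(1+\|a_i\|^2-\langle a_i,\zeta\rangle\big).$$
Let $X_j(\zeta)=\sum_i\alpha_ik_s(x,z_i)W_j(a_i;\zeta)$. The generating function in (F1) and its derivative at $\lambda=1$ give
$$h_s^0=\eta_s\sum_{j\ge0}X_j(\zeta),\qquad h_s(x)=\eta_s\sum_{j\ge0}(1-j)X_j(\zeta).\tag{9}$$
The terms with $j\le1$ are those displayed in (7). The remainders consist of the terms with $j\ge2$.

By (F1), $\mathbb EX_j(g)^2=(s\sigma^2)^j\|T_j\|^2/j!$. Also $s\sigma^2\le\pi t/m$, because $\hat\rho^2\le2\rho^2$. Put $\tau=24\pi(1+t)^2/m$, which is at most $1/4$ for $m>m_0$. Then (F1) and Lemma 1(b) give
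$$\big(\mathbb EX_j(g)^4\big)^{1/4}\le\tau^{j/2}\sqrt{2\mathcal E_s(x)}.$$
Since $\sum_{j\ge2}j\tau^{j/2}\le6\tau$, Minkowski's inequality and Lemma 3 prove (8). □

### 3.3 Approximation and Generalization

**Theorem 1.** *There is an absolute constant $C$ with the following property. For every dimension $d$, radial kernel $K$, function $f\in\mathcal H$ of norm $B$, distribution $D$ and integer $M\ge1$, some tree $h$ of depth at most $M$ satisfies*
$$\Big(\mathbb E_{x\sim D}\big(h(x)-f(x)\big)^2\Big)^{1/2}\le\frac{CB}{M}.\tag{10}$$
*For a finite expansion $f$ and $m=\lfloor M/2\rfloor>m_0$, the random tree of Section 2 satisfies (10) when the expectation also includes its construction.*

*Proof.* Any $f\in\mathcal H$ is a uniform limit of finite expansions of norm at most $B$. For bounded $M$, we may take $h=0$. It therefore suffices to prove the second statement.

Write $\hat f_s$ for the integrand output by Algorithm 1, which is $f_s(c)$ or $h_s(x)$. Then
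$$|h(x)-f(x)|\le\int_{s\le S}|\hat f_s-f_s(x)|\,d\nu+\int_{s>S,\ s\rho^2\le\Lambda}|f_s(x)|\,d\nu+\int_{s\rho^2>\Lambda}|f_s(x)|\,d\nu.\tag{11}$$
The domain of the second integral lies in one interval $(s_j,s_{j+1})$, so Cauchy–Schwarz bounds that integral by $B/m$. By Minkowski's integral inequality and (6), the third integral has root mean square at most $\sqrt3B/m$.

For the first integral, fix $s$ and condition on $x$, the landmarks and the search directions. These determine Steps 1–3. Suppose $s\le S$, so that $t=s\rho^2\le\Lambda$. There are two cases.

- If $J\le m$, then $t\le m^{-2}$. The Lipschitz bound gives $|f_s(c)-f_s(x)|\le B_s/m$.
- If $J>m$, then $m^3S\rho^2>m$ and hence $\delta\le1/m$. By Lemmas 4 and 1(a), the conditional root mean square of $h_s(x)-f_s(x)$ is at most $C(1+t)^2\sqrt{\mathcal E_s(x)}/m$.

Removing the conditioning and applying (6), we obtain
$$\operatorname{rms}\big(\mathbf 1\{s\le S\}(\hat f_s-f_s(x))\big)\le CB_s/m .$$
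By Minkowski's integral inequality, the first integral in (11) has root mean square at most $CB/m$. □

For classification, the depth grows only logarithmically with the required reliability.

**Corollary 1.** *For every bias $b$, margin $r>0$ and $0<\epsilon<1/2$, some tree of depth $O((1+B/r)\ln(1/\epsilon))$ outputs the sign of $f+b$ on the set $\{|f+b|\ge r\}$, except on a subset of $D$-measure at most $\epsilon$.*

*Proof.* For every distribution on that set, Theorem 1 and Chebyshev's inequality give a classifier of depth $O(1+B/r)$ with error at most $1/4$. After $T$ rounds of AdaBoost with such classifiers, the weighted vote has error at most $e^{-T/8}$ [Freund and Schapire, 1997]. Running the $T$ trees in succession computes this vote. □

In particular, $n\ge2$ samples separated by a hard-margin SVM are classified without error at depth $O((1+B)\ln n)$.

The tree also inherits the generalization bound of the kernel machine. Let $L$ be the expected $0/1$ risk. Let $L_{emp}$ be the average of the soft loss $\min(1,\max(0,1-yf(x)/r))$ over $n$ independent training samples.

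**Corollary 2.** *Fix $B,r>0$ and $M\ge2m_0+2$. With probability at least $1-\epsilon$ over the training samples, the following holds for every finite expansion $f$ of norm at most $B$. The tree $h$ of depth at most $M$ built from $f$ and fresh landmarks satisfies*
$$\mathbb E\,L(h)\le L_{emp}(f)+\frac{2B}{r\sqrt n}+\frac{CB}{rM}+3\sqrt{\frac{\ln(2/\epsilon)}{2n}}.$$

*Proof.* The soft loss dominates the $0/1$ loss and is $1/r$-Lipschitz. By Theorem 1, $\mathbb EL(h)$ exceeds the expected soft loss of $f$ by at most $CB/(rM)$. The remaining three terms bound that expected soft loss, by the Rademacher bound for an RKHS ball [Bartlett and Mendelson, 2002]. □

Depth $\sqrt n$ thus preserves the order of the margin bound. The number of cells does not appear, in contrast to the bound of Wang *et al.* [2015].

**Remark 2.** *The upper bounds extend to dot-product kernels $K'=\sum_pa_p\langle x,z\rangle^p$ on the unit sphere. Suppose $0\le a_p\le\bar a_p$, where $\bar a_p$ is nonincreasing with finite sum $Z$, and let $\nu$ have density $\bar a_{\lfloor s\rfloor}/Z$. On the sphere, (1) becomes*
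$$K(x,z)=\sum_pb_p\langle x,z\rangle^p,\qquad b_p=\int\frac{e^{-s}s^p}{p!}\,d\nu(s).\tag{12}$$
*The median of a gamma distribution is below its mean, so $b_p\ge a_p/(2Z)$. Every function of norm $B$ for $K'$ therefore extends to one of norm at most $\sqrt{2Z}B$ for $K$ [Aronszajn, 1950]. This covers polynomial kernels. It also covers ReLU neural tangent kernels, for which $a_p=O(p^{-3/2})$ [Chen and Xu, 2021].*

### 3.4 A Fixed Set of Inner Products

A tree sees one bit of each inner product. If the real values are retained, the same directions can serve all samples.

**Theorem 2.** *For every radial kernel, $f\in\mathcal H$ of norm $B$, distribution $D$ and $M\ge2$, there are a matrix $P$ with at most $M$ rows and a function $F$ such that*
$$\Big(\mathbb E_{x\sim D}\big(F(Px,\|x\|)-f(x)\big)^2\Big)^{1/2}\le\frac{CB\ln M}{M}.$$

*Proof.* As before, we may assume that $f$ is a finite expansion and that $m=\lfloor M/20\rfloor>m_0$.

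*Step 1: Removing a subspace.* For a subspace $V\subseteq\mathbb R^d$, let $\Pi_V$ be the orthogonal projection of $\mathcal H_s$ onto the closed span of $\{k_s(\cdot,z):z\in V\}$. It sends a function to the unique member of that span which agrees with it on $V$. Hence, if $z=z'+z''$ with $z'\in V$ and $z''\perp V$,
$$\Pi_Vk_s(\cdot,z)=e^{-s\|z''\|^2/2}k_s(\cdot,z').$$
In particular, $(\Pi_Vf_s)(x)$ depends only on $\|x\|$ and the projection of $x$ onto $V$.

Start from $V=\{0\}$. Whenever adding at most two dimensions increases $\int\|\Pi_Vf_s\|^2d\nu$ by more than $B^2/m$, add them. The integral never exceeds $B^2$, so the process stops with $\dim V\le2m$.

Put $\tilde f_s=f_s-\Pi_Vf_s$. This is a finite expansion of norm at most $B_s$. Lemmas 1, 2 and 4 concern one scale at a time, so they apply to it.

For a point $x$ and a unit vector $\mathbf e$, let $W=V+\operatorname{span}\{x,\mathbf e\}$. The stopping rule gives $\int\|\Pi_W\tilde f_s\|^2d\nu\le B^2/m$. Since $\tilde f_s$ and $\Pi_W\tilde f_s$ agree on $W$, we obtain
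$$|\tilde f_s(x)|\le\|\Pi_W\tilde f_s\|,\qquad|\langle\mathbf e,\nabla\tilde f_s(x)\rangle|\le\sqrt s\,\|\Pi_W\tilde f_s\|,\qquad\int\|\Pi_W\tilde f_s\|\,d\nu\le\frac B{\sqrt m}.\tag{13}$$

*Step 2: The predictor.* Make the random choices of Section 2.1, and draw an independent $16m\times d$ standard Gaussian matrix $\Gamma$. The rows of $P$ are a basis of $V$, the search and sketch directions, and the rows of $\Gamma$. There are at most $20m$ rows.

Given $Px$, compute $c$ and $u$ by Steps 1 and 4 of Algorithm 1, and put $\hat\rho^2=\|\Gamma(x-c)\|^2/(16m)$. If $\hat\rho=0$, output $f(c)$, which equals $f(x)$ outside a null event. Otherwise put $S=\Lambda/\hat\rho^2$ and output
$$\int(\Pi_Vf_s)(x)\,d\nu+\int_{s\le S}\tilde h_s^0\,d\nu,$$
clipped to $[-B,B]$. Here $\tilde h^0_s$ is the constant in (3), formed from the expansion of $\tilde f_s$. Clipping cannot increase the error.

*Step 3: The error.* Given $x\ne c$, (F3) yields $\Pr(\delta\ge z)\le2e^{-2mz^2}$ for $0<z<1$. Under the same conditioning,
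$$\mathbb E\,\delta^2=\frac1{8m},\qquad\mathbb E\big[e^{m\delta^2}\mathbf 1\{\delta\le1\}\big]\le3,\qquad\Pr(\delta>1/\Lambda)\le m^{-2}.\tag{14}$$
Because of the clipping, the event $\delta>1/\Lambda$ contributes at most $2B/m$ to the root mean square error.

Restrict to $\delta\le1/\Lambda$. Then $s\le S$ implies $s\rho^2\le2\Lambda$, and $s>S$ implies $s\rho^2\ge\Lambda/2$. By (7), applied to $\tilde f_s$, the error before clipping is
$$\int_{s\le S}(\eta_s-1)\tilde f_s(x)\,d\nu+\sigma\langle\zeta,w\rangle+\int_{s\le S}R_s^0\,d\nu-\int_{s>S}\tilde f_s(x)\,d\nu,\tag{15}$$
where
$$w=\int_{s\le S}\eta_s\big(\nabla\tilde f_s(x)+s\tilde f_s(x)(x-c)\big)\,d\nu .$$

By (13), the first term is at most $2\delta\Lambda B/\sqrt m$ in absolute value. By (14), its root mean square is at most $C\Lambda B/m$.

For the second term, apply (13) with $\mathbf e$ in the direction of $w$. This gives $\rho\|w\|\le3(\sqrt{2\Lambda}+2\Lambda)B/\sqrt m$, and hence $\sigma\|w\|\le C\Lambda B/m$. The vector $w$ does not depend on the sketch directions. Lemma 3 and (14) therefore bound the root mean square of this term by $C\Lambda B/m$.

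By Minkowski's integral inequality, (8), (14) and (6), the third term has root mean square at most $CB/m$. The same bound holds for the fourth term by (6). Some realization of the random choices does at least as well as the average, which completes the proof. □

For a Gaussian kernel with $N$ SVs, all inner products among the directions, landmarks and expansion centers can be tabulated in advance. Computing $Px$ and $\|x\|$ then takes $O(Md)$ operations. The function $F$ takes time and memory polynomial in $M$ and $N$, independently of $d$. We do not bound the cost of finding $V$.

## 4 Lower Bounds

A *probe* chooses a vector $w$ and receives the exact value of $\langle w,x\rangle$. We allow algorithms that know $f$ and $D$, use randomness, and choose each probe in light of the earlier answers. On the unit sphere, a hyperplane test, a radial kernel evaluation and a random Fourier feature each cost one probe.

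**Theorem 3.** *Let $K$ be a non-constant radial kernel and $0<\epsilon<1/2$. There is $\kappa>0$, depending only on $K$ and $\epsilon$, such that the following holds whenever $\min\{B,d\}\ge1/\kappa$. There are $f\in\mathcal H$ of norm at most $B$ and a distribution $D$ on the unit sphere, with $|f|\ge1$ almost surely, for which every algorithm making at most $\kappa\min\{B,d\}$ probes on average mispredicts the sign of $f$ with probability at least $1/2-\epsilon$.*

*Proof.* Since $K$ is non-constant, $b_2>0$ in (12). Put
$$\beta=(\epsilon/5)^2,\qquad k=\big\lfloor\min\{d/2,\ \beta B\sqrt{b_2/2}\}\big\rfloor,\qquad p=\lfloor\beta^2k\rfloor .$$
Taking $\kappa$ small makes $k$ as large as needed and ensures $\kappa\min\{B,d\}\le\epsilon p/2$.

Let $x'$ and $x''$ be the first two blocks of $k$ coordinates of $x$. On the sphere, define
$$f(x)=\frac{\sqrt k}{\beta}\big(\|x'\|^2-\|x''\|^2\big).$$
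This quadratic form has Frobenius norm $\sqrt2k/\beta$. By (12), it extends to a member of $\mathcal H$ of norm at most $\sqrt2k/(\beta\sqrt{b_2})\le B$.

Let $x$ be uniform on the unit sphere of the first $2k$ coordinates. Consider an algorithm with $p$ probes, and fix its randomness. At the $j$-th probe, apply an orthogonal map to coordinates $j,\dots,k$ of each block, so that the probe involves only the first $j$ coordinates of each block. Then reveal coordinate $j$ of both blocks. These maps depend only on coordinates already revealed, given which the others are uniform on a sphere. They therefore preserve the law of $x$, and they also preserve $f$. We may thus assume that the algorithm sees exactly the first $p$ coordinates of each block.

Write $(x',x'')=(\xi,\xi')/R$, where $\xi,\xi'$ are independent standard Gaussian vectors and $R^2=\|\xi\|^2+\|\xi'\|^2$. Let $Z_1$ and $Z_2$ be the sums of $\xi_i^2-\xi_i'^2$ over $i\le p$ and $i>p$ respectively. On the event
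$$G=\big\{|Z_2|\ge|Z_1|+\beta R^2/\sqrt k\big\},$$
we have $|f(x)|\ge1$, and $f(x)$ has the sign of $Z_2$.

Exchanging the unseen parts of the two blocks preserves the law of $(\xi,\xi')$, the observations and $G$, but it negates $Z_2$. Hence the algorithm errs at a point with $|f(x)|\ge1$ with probability at least $\Pr(G)/2$.

The mean of $|Z_1|+\beta R^2/\sqrt k$ is at most $2\sqrt p+2\beta\sqrt k\le4\beta\sqrt k$. This quantity therefore exceeds $\sqrt{\beta k}$ with probability at most $4\sqrt\beta$. The variable $Z_2$ is a sum of $k-p$ independent centered copies of a variable of variance four. By the central limit theorem, $\Pr(|Z_2|<\sqrt{\beta k})\le\sqrt\beta$ for large $k$. Thus $\Pr(G)\ge1-\epsilon$.

Let $D$ be the law of $x$ given $|f(x)|\ge1$. Under $D$, every algorithm with $p$ probes has error at least $(1-\epsilon)/2$. If an algorithm makes at most $\epsilon p/2$ probes on average, stopping it after $p$ probes changes its output with probability at most $\epsilon/2$. Its error is therefore at least $1/2-\epsilon$. □

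Since $d$ probes reveal $x$, Theorems 1 and 3 show that classification at margin one with a fixed error probability costs $\Theta(\min\{B,d\})$ inner products in the worst case. A wrong sign in Theorem 3 means an error of at least one in the value of $f$. The rate of Theorem 1 is therefore optimal for each non-constant radial kernel, and the rate of Theorem 2 is optimal up to its logarithm.

The tree uses both a hierarchy and the value of $\|x\|$. Removing either one restores the quadratic cost.

**Proposition 1.** *For each class below and every large $B$, there are a Gaussian kernel classifier $f+b$ with $\|f\|\le B$ and a distribution on which $|f+b|\ge1$, such that error at most $1/4$ requires $p=\Omega(B^2)$.*

*(a) Arbitrary functions of $p$ fixed hyperplane tests, on unit-norm data.*

*(b) Algorithms with $p$ probes that are not given $\|x\|$, on unnormalized data.*

*Proof.* (a) Place $n=2\lfloor B^2/4\rfloor$ equally likely points on the unit circle, with alternating labels. For large $s$, their Gram matrix is at least $I/2$. The labels then have an interpolant of squared norm at most $2n\le B^2$.

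Group the points into $n/2$ disjoint adjacent pairs. A hyperplane separates at most two pairs, and each unseparated pair causes an error. The error is at least $1/2-2p/n$, so $p\ge n/8$.

(b) Let $f=Bk_1(\cdot,0)$ and $b=-Be^{-1/2}$. Draw a uniform sign $y$, and then $x\sim N(0,(1-8y/B)I/d)$. As $d\to\infty$, the quantity $y(f(x)+b)$ tends in probability to $yBe^{-1/2}(e^{4y/B}-1)$, which exceeds two for large $B$. Choose $d$ so that $y(f(x)+b)\ge1$ has probability at least $0.99$, and let $D$ be the law of $x$ given this event.

An algorithm with error at most $1/4$ under $D$ recovers $y$ with unconditional probability at least $0.74$. We may take its probes to be orthonormal. Given $y$, the answers are then independent $N(0,(1-8y/B)/d)$ variables. The Kullback–Leibler divergence between their two possible laws is $O(p/B^2)$, and Pinsker's inequality gives $p=\Omega(B^2)$. □

## 5 Conclusions

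In high dimension, a hierarchy of linear classifiers needs $\Theta(B)$ hyperplanes per sample to match a radial kernel SVM of norm $B$. SV expansions and flat ensembles of hyperplane tests can require order $B^2$. The upper bound holds with a single constant for all radial kernels and data distributions. With one extra logarithmic factor, it also holds for a fixed linear projection of the input.

These results count inner products with the sample. Their constants are large and have not been optimized. It remains open whether the logarithm in Theorem 2 is necessary, and whether a greedy procedure such as that of HMLSVMs attains the optimal depth.
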